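# Identifying Correlation Shift via Rigidity of the Observed Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Spurious Variation (CSV) of Yi et al. (2023) measures how much a model can suffer under correlation shift. Their consistent estimator of it requires that the spurious attribute be annotated and that every (class, attribute) group occur in training. We find the exact conditions that replace both requirements when class and attribute act additively on the features and the noise law is completely unknown. Without annotations, CSV is identified if and only if the attribute depends on the label and the pattern of observed groups is *rigid*, a combinatorial condition between connectivity and completeness. CSV can then be estimated at rate $n^{-1/2}$, with no moment assumption, if and only if the matrix of group proportions has no null vector with entries of modulus one. Otherwise there is no uniform rate. For conditionally independent linear features, connectivity replaces rigidity, and a spectral algorithm finds them in polynomial time.

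## 1 Introduction

A classifier trained on data in which a spurious attribute $Z$ accompanies the label $Y$ can fail when that association changes. Yi et al. (2023) formalize this as correlation shift. They show that the resulting out-of-distribution (OOD) error is controlled by CSV, the average over classes of the range of the group losses.

Their estimate of CSV (their Theorem 4) uses two assumptions on the data. First, $Z$ is annotated. Second, every combination of class and attribute occurs (their Assumption 1). Without annotations they keep the second assumption and bound CSV by the within-class spread of the loss. That bound is sharp in the absence of structure. However, it stays positive for a perfectly invariant model, unless the loss is constant on each class.

We ask which of the two assumptions is needed under the structure of their own motivating example,
$$X=\mu_Y+g_Z+\xi .$$
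In that example the labels and attributes are binary, the two effects are orthogonal, and the noise is standard Gaussian. We allow any finite numbers of classes and attributes, unknown and non-orthogonal effects, and an arbitrary unknown noise law. The learner sees $(X,Y)$ from a single training distribution.

Annotations turn out to be replaceable by the spurious correlation itself. Since the classes mix the attributes in different proportions, the noise can be cancelled. Each class then reveals the attribute vectors it contains, up to an unknown translation. The missing groups are recovered exactly when these pieces fit together in only one way, and we characterize the patterns for which they do (Theorem 1). For a binary attribute no group may be missing. With more attributes, $2K_y+1$ of the $K_yK_z$ groups can suffice.

We then give the exact condition for estimating CSV at the rate available with annotations (Theorem 3). Finally, we show that linear invariant features need only a connected pattern (Theorem 2), and compute them from second and third moments (Theorem 4).

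## 2 Related Works and Preliminaries

### 2.1 Related Works

**Robustness without Annotations.** Sohoni et al. (2020), Creager et al. (2021) and Liu et al. (2021) infer groups or environments from the data. Lin et al. (2022) show that invariant features are not identifiable in general without further information, so some structure is unavoidable. Wang et al. (2022) and Zhou et al. (2026) recover invariant subspaces in Gaussian models from several labelled environments. We use one environment, no auxiliary variable and no parametric noise.

**Missing Groups.** When both factors are observed, an additive two-way table is determined by a connected set of its cells, a classical fact in experimental design. Mahajan et al. (2025) give the sharp extrapolation condition for annotated attributes in additive energy models. For two factors it is again connectivity. We show that in our model connectivity is no longer sufficient once the attribute is hidden.

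**Mixtures with Unknown Noise.** Bordes et al. (2006) and Hunter et al. (2007) identify small translation mixtures under symmetric noise. The closest statistical work is Gassiat & Rousseau (2016), who allow arbitrary noise but need pairs of observations with dependent hidden states. From them we take the idea of cross-multiplying characteristic functions, together with the resulting contrast estimator. Cancelling a common input through coprime filters is the principle of blind channel identification (Xu et al., 1995). Subtracting cumulants across data sets is used by Ge & Zou (2016). The new difficulty here is that each class has its own unknown shift and sees an unknown subset of the components.

**Graph Reconstruction.** Whitney (1932; 1933) determined when a graph is fixed by its cycles, and Vertigan & Whittle (1997) treated hypergraphs known through their rank function. Our pieces are known up to translation, which leads to a different condition. Our proof uses Whitney's theorem and splits graphs at two-vertex cuts as in Tutte (1966).

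### 2.2 Problem Setup

Let $X\in\mathbb R^d$, $Y\in[K_y]$ and $Z\in[K_z]$ with $K_z\ge2$. Write $p_k=P(Y=k)>0$ and $\pi_{kz}=P(Z=z\mid Y=k)$. The sets $S_k=\{z:\pi_{kz}>0\}$ form the *pattern* of observed groups, and we assume that they cover $[K_z]$. The graph $\Gamma$ on $[K_z]$ joins two attributes when some $S_k$ contains both.

**Assumption 1.** $X=\mu_Y+g_Z+\xi$, where $\xi$ is independent of $(Y,Z)$ and has an arbitrary law $\nu$. The vectors $g_1,\dots,g_{K_z}$ are affinely independent.

For $K_z=2$, affine independence only says $g_1\ne g_2$. It holds generically when $K_z\le d+1$, and Remark 1 treats smaller $d$. All of $\pi,\mu,g,\nu$, including the pattern, are unknown.

Let $P_{kz}$ be the law of $\mu_k+g_z+\xi$, which is defined for missing groups too. Following Yi et al. (2023), the shift class $\mathcal P$ consists of all $Q$ with $Q_Y=P_Y$ and $Q_{X\mid Y=k,Z=z}=P_{kz}$. For a model $f$ and a loss $0\le\mathcal L\le M$, put $\mathcal L_{kz}(f)=\mathbb E_{P_{kz}}\mathcal L(f(X),k)$. Then CSV and the worst risk over $\mathcal P$ are
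$$
\mathrm{CSV}(f)=\sum_kp_k\Big(\max_z\mathcal L_{kz}(f)-\min_z\mathcal L_{kz}(f)\Big),\qquad R_{ood}(f)=\sum_kp_k\max_z\mathcal L_{kz}(f).\tag{1}
$$
The *spurious subspace* is $V=\mathrm{span}\{g_z-g_w\}$. A linear feature map is conditionally independent of $Z$ given $Y$, under every $Q\in\mathcal P$, exactly when it vanishes on $V$.

**Definition 1.** An *explanation* is a tuple $(\pi',\mu',g',\nu')$ that satisfies Assumption 1, has between $1$ and $K_z$ attribute values, each occurring in some class, and gives the true law of $(X,Y)$. A quantity is *identified* if it is the same in all explanations.

## 3 Identifying Correlation Shift

In this section, we first describe the obstructions to identification. We then show that there are no others.

### 3.1 Missing Groups Can Be Misplaced

Consider three classes with attribute sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Even without noise, the data show only three segments, each displaced by an unknown $\mu_k$. They can be slid together into the triangle with vertices $g_1,g_2,g_3$, or into its point reflection. The two assemblies put the missing groups in different places. The next definition captures the general form of this ambiguity.

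**Definition 2 (Rigid Pattern).** A *hinge* is a set $U$ of at least three attributes such that

1. every $S_k$ contains at most two elements of $U$, and
2. every connected component of $\Gamma-U$ has at most two neighbours in $U$.

The pattern is *rigid* if $|S_k|\ge2$ for every $k$ and there is no hinge.

**Proposition 1.** *Under Assumption 1, suppose that $Z\perp Y$ or that the pattern is not rigid. Then some model and bounded loss have zero CSV in one explanation and positive CSV in another.*

The proof is in Appendix A. For a hinge it reflects $U$ and translates each piece attached to $U$. The noise law is unchanged, so this obstruction persists even when the noise is known.

### 3.2 Rigidity Enables Identification

Our main result, proved in Appendix A, is the converse.

**Theorem 1.** *Under Assumption 1, the following are equivalent, whatever $\mu$, $g$ and $\nu$ are.*

*(a) $Z\not\perp Y$ and the pattern is rigid.*

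*(b) The matrix $\pi$ and all the laws $P_{kz}$, including those of missing groups, are identified up to one relabelling of the attribute.*

*(c) $\mathrm{CSV}(f)$ is identified for every model and every bounded loss.*

A complete pattern is rigid. So when all groups are present, annotations are unnecessary exactly when there is a spurious correlation in the training data.

Finding invariant linear features takes less than evaluating every model.

**Theorem 2.** *Under Assumption 1, $V$ is identified if and only if $Z\not\perp Y$ and $\Gamma$ is connected.*

**Remark 1.** Appendix A also shows that Theorem 1 survives each of three relaxations.

- Explanations may have any finite number of attribute values, so no bound on $K_z$ need be known.
- Affine independence may be read over $\mathbb Q$. This covers almost every $g$ in every dimension $d\ge1$.
- The noise of class $k$ may be $\nu*\mathcal N(0,\Omega_k)$, with unknown class-dependent $\Omega_k$.

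**Remark 2.** Neither part of Assumption 1 can simply be deleted. If each class has an arbitrary noise law of its own, then $g_Z$ can be absorbed into the noise. Without affine independence, $g_Z$ may be a sum of two effects, one of them independent of everything else, and that effect can again be absorbed.

## 4 Estimating CSV without Annotations

Identification alone gives no rate. In this section we observe $n$ i.i.d. pairs $(x_i,y_i)$. We take as known $K_z$ and a bound $r_0$ on all $\|\mu_k-\mu_l\|$ and $\|g_z-g_w\|$. By moving a constant into $\xi$, we normalize $\mu_1=0$ and $\sum_zg_z=0$.

**Assumption 2.** The models are $f_\theta$ with $\theta$ in a bounded set $\Theta\subset\mathbb R^q$. The map $(x,\theta)\mapsto\mathcal L(f_\theta(x),k)\in[0,M]$ is Lipschitz.

**Definition 3.** The matrix $\pi$ is *cancellation-free* if $\pi\zeta\ne0$ for every $\zeta\in\mathbb C^{K_z}$ with $|\zeta_1|=\dots=|\zeta_{K_z}|=1$.

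This holds if some $\pi_{kz}>1/2$, or if $\pi$ has full column rank. In particular it holds for every binary attribute that depends on the label. Gassiat & Rousseau (2016) use a weight above $1/2$ in the same way to recover a noise density.

### 4.1 Constructing the Estimator

Let $\mathcal T$ be the compact set of $\vartheta'=(\pi',\mu',g')$ such that $\pi'$ is a stochastic $K_y\times K_z$ matrix, the normalization holds, and $\|\mu'_k\|,\|g'_z\|\le r_0$. Put
$$b_k(\vartheta';\omega)=\sum_z\pi'_{kz}e^{i\langle\omega,\mu'_k+g'_z\rangle}.$$
Let $\hat\varphi_k$ be the empirical characteristic function of class $k$. We estimate $\vartheta=(\pi,\mu,g)$ by a minimizer $\hat\vartheta\in\mathcal T$ of
$$
D_n(\vartheta')^2=\sum_{k<l}\int_{\|\omega\|\le1}\big|\hat\varphi_k(\omega)b_l(\vartheta';\omega)-\hat\varphi_l(\omega)b_k(\vartheta';\omega)\big|^2d\omega .\tag{2}
$$
For cancellation-free $\pi$, expand on the torus
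$$
\frac{\overline{(\pi\zeta)_l}}{\|\pi\zeta\|^2}=\sum_{m\in\mathbb Z^{K_z}}c_{lm}(\pi)\,\zeta^m .\tag{3}
$$
Writing $m\cdot g=\sum_zm_zg_z$, Appendix B shows that every group loss is a combination of class averages:
$$
\mathcal L_{kz}(f)=\sum_{l,m}c_{lm}(\pi)\,\mathbb E\big[\mathcal L\big(f(X+m\cdot g-\mu_l+\mu_k+g_z),k\big)\mid Y=l\big].\tag{4}
$$
We substitute $\hat\vartheta$ and empirical averages in (4) and clip the result to $[0,M]$, returning $0$ if it is undefined. Inserting these values and the empirical class frequencies in (1) gives $\widehat{\mathrm{CSV}}$ and $\hat R_{ood}$.

### 4.2 Guaranteed Estimation Error

**Theorem 3.** *Under Assumption 1, fix $(p,\pi,\mu,g)$ with $Z\not\perp Y$ and a rigid pattern.*

*(i) Suppose that $\pi$ is cancellation-free and Assumption 2 holds. For every tight family $\mathfrak N$ of noise laws there is a constant $C$ such that, for all $n$,*
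$$
\sup_{\nu\in\mathfrak N}\mathbb E\sup_{\theta\in\Theta}\Big(|\widehat{\mathrm{CSV}}(f_\theta)-\mathrm{CSV}(f_\theta)|+|\hat R_{ood}(f_\theta)-R_{ood}(f_\theta)|\Big)\le\frac C{\sqrt n}.
$$

*(ii) Suppose that $\pi$ is not cancellation-free. There is a model with a bounded, smooth, Lipschitz loss such that, for every sequence $\epsilon_n\to0$, some tight family $\mathfrak N$ satisfies*
$$\inf_{\hat T}\sup_{\nu\in\mathfrak N}\mathbb E|\hat T-\mathrm{CSV}(f)|\ge\epsilon_n$$
*for all large $n$. This holds even for estimators that know $(p,\pi,\mu,g)$.*

The theorem is proved in Appendix B. Part (i) recovers the $n^{-1/2}$ rate of Yi et al. (2023, Theorem 4) with no annotations, with missing groups, and even with Cauchy noise. It also implies that a minimizer of $\hat R_{ood}$ has expected excess worst-case risk $O(n^{-1/2})$ over the whole of $\mathcal P$. The constant depends on $(p,\pi,\mu,g)$, $r_0$, $\mathfrak N$ and the model class.

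## 5 Learning Invariant Features via Moments

Problem (2) is nonconvex. If the goal is a model with small CSV, a singular value decomposition suffices.

Fix a unit vector $a$, the *probe*, and let $\bar X=X-\mathbb E[X\mid Y]$. Define
$$
\Sigma_k=\mathbb E[\bar X\bar X^\top\mid Y=k],\qquad T_k=\mathbb E[\langle a,\bar X\rangle\bar X\bar X^\top\mid Y=k].
$$
Let $J$ be the matrix obtained by stacking $\Sigma_k-\Sigma_l$ and $T_k-T_l$ vertically for all $k<l$.

> **Algorithm 1.** Remove the spurious subspace without annotations.
>
> **Input:** samples $(x_i,y_i)$, the number $K_z$, and a probe $a$ chosen independently of the samples.
>
> 1. Center each class at its sample mean and form the empirical matrix $\hat J$.
> 2. Compute the top $K_z-1$ right singular vectors of $\hat J$.
> 3. Return the projection $\hat\Pi$ onto their orthogonal complement.

Choose units in which $\|g_z-g_w\|\le1$, and let $\bar g_k=\sum_z\pi_{kz}g_z$. The guarantee involves three numbers:
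$$
\rho=\max_{k,l}\langle a,\bar g_k-\bar g_l\rangle,\qquad s=\min_{\sum_z\alpha_z=0,\ \|\alpha\|_1=1}\Big\|\sum_z\alpha_zg_z\Big\|,
$$
$$
\lambda=\min_{v\in V,\ \|v\|=1}\ \max_k\mathrm{Var}\big(\langle v,g_Z\rangle\mid Y=k\big).
$$
Affine independence gives $s>0$. Connectivity of $\Gamma$ is equivalent to $\lambda>0$. If $Z\not\perp Y$, then $\rho>0$ for almost every probe. So the next theorem, proved in Appendix C, needs no condition on $\pi$ beyond that of Theorem 2.

**Theorem 4.** *Under Assumption 1, suppose that $\mathbb E\|\xi\|^3<\infty$ and $\lambda,\rho>0$. Then $J$ vanishes on $V^\perp$, and*
$$\|Jv\|\ge\lambda s\rho^2\|v\|/4\qquad\text{for all }v\in V.$$
*Suppose also that $\xi-\mathbb E\xi$ has sub-Gaussian norm at most $1$. Let $\delta\in(0,1/2)$ and $\beta=\log(K_yn/\delta)$. Condition on labels for which every class has at least $n_0\ge d+\beta$ samples. With probability at least $1-\delta$,*
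$$
\|\hat\Pi-\Pi_{V^\perp}\|\le\varepsilon:=\frac{CK_y}{\lambda s\rho^2}\sqrt{\frac{\beta(d+\beta)}{n_0}},
$$
*where $C$ is universal. On this event, $\mathrm{CSV}(h\circ\hat\Pi)\le L_0\varepsilon$ for every model $h$ whose loss is $L_0$-Lipschitz in its input.*

The last bound involves no covering number, so $h$ may be trained on the same data.

Third moments cannot be omitted. The example of Yi et al. (2023) is $X=(Yv_1,Zv_2)+\xi$, where $Y$ and $Z$ are uniform signs with correlation $\sigma$. Its two class covariances are equal, so its first two moments are those of a model with no attribute. For $0<|\sigma|<1$, probing along the difference of the class means gives
$$\rho=2\sigma^2\|v_2\|^2\big(\|v_1\|^2+\sigma^2\|v_2\|^2\big)^{-1/2},$$
which does not depend on the dimension.

## 6 Examples

Two criteria make rigidity easy to verify when all $|S_k|\ge2$.

**Chains of overlaps.** The pattern is rigid if the classes can be ordered so that each one after the first shares two attributes with an earlier class. This follows from Lemma 3 and fact (F3) in Appendix A.

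**Three-connected patterns.** The pattern is rigid if $\Gamma$ is 3-connected and some $|S_k|\ge3$. That class prevents $[K_z]$ from being a hinge. For a smaller hinge $U$, at most two vertices would separate a component of $\Gamma-U$ from a third element of $U$.

The table applies Theorems 1 and 2, assuming $Z\not\perp Y$.

| Observed groups | $V$ identified | CSV identified |
|---|---|---|
| All groups | yes | yes |
| $K_z=2$, one group missing | yes | no |
| One class sees all attributes, the others see two each | yes | yes |
| Windows $S_k=\{k,k+1,k+2\}$ | yes | yes |
| $\{1,2,3\},\{3,4,5\},\{5,6,1\}$, with hinge $\{1,3,5\}$ | yes | no |
| $K_z\ge3$, one class for each pair of attributes | yes | no |
| The same, with one class enlarged to three attributes | yes | yes |

The last row has $2K_y+1$ groups. This is the minimum for $K_z\ge3$, because every class needs two groups and some class needs three.

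The condition of Theorem 3 is separate from these. The rows $(0.4,0.4,0.1,0.1)$ and $(0.1,0.1,0.4,0.4)$ give a complete pattern and annihilate $(1,-1,1,-1)$. There CSV is identified but has no uniform rate.

## 7 Conclusion

Under additive effects with unknown noise, annotation and complete group coverage can be replaced by exact conditions on the group proportions. Given that the attribute depends on the label, connectivity identifies the invariant linear features and rigidity identifies CSV. Absence of cancellation then gives the parametric rate. We have not tested whether learned representations satisfy Assumption 1. The rate under cancellation when the noise has bounded moments remains open.

## A Proofs in Section 3

Write $G=\{g_z\}$, $g(S)=\{g_z:z\in S\}$ and
$$B_k=\sum_z\pi_{kz}\delta_{\mu_k+g_z}.$$
Class $k$ has law $B_k*\nu$. Let $\mathcal R$ be the convolution ring of finitely supported real measures on $\mathbb R^d$, and let $\varphi_A$ be the Fourier transform of a measure $A$. We use three elementary facts.

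**(F1)** For nonzero $A,B\in\mathcal R$,
$$\mathrm{conv\,supp}(A*B)=\mathrm{conv\,supp}A+\mathrm{conv\,supp}B.$$
Indeed, the highest atoms of $A$ and $B$ in a generic direction produce an atom that cannot cancel. Hence $\mathcal R$ has no zero divisors, and its units are nonzero multiples of point masses.

**(F2)** Let $0\ne A\in\mathcal R$ and let $\nu,\nu'$ be probability laws. Then $A*\nu\ne0$, and $A*\nu=A*\nu'$ implies $\nu=\nu'$. Indeed, the analytic function $\varphi_A$ is nonzero on a dense set, while characteristic functions are continuous and equal $1$ at the origin.

**(F3)** In an affinely independent set, a nonzero difference $x-x'$ determines the ordered pair $(x,x')$. A set of pairs has linearly independent differences exactly when the pairs form a forest.

### A.1 Cancelling the Noise

**Lemma 1.** *Suppose the $B_k$ are not all translates of one another. If $E_k\in\mathcal R$ satisfy $B_k*E_l=B_l*E_k$ for all $k,l$, then there is $H\in\mathcal R$ with $E_k=B_k*H$ for all $k$.*

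*Proof.* Say $B_1$ and $B_2$ are not translates. Let $A_k$ and $F_k$ be the translates of $B_k$ and $E_k$ by $-\mu_k-g_1$. Then $A_1*F_2=A_2*F_1$.

The vectors $g_z-g_1$, $z\ge2$, freely generate a group $\Lambda$. The elements of $\mathcal R$ supported on $\Lambda$ therefore form a Laurent polynomial ring in variables $x_2,\dots,x_{K_z}$, which has unique factorization. In this ring
$$A_k=\pi_{k1}+\sum_{z\ge2}\pi_{kz}x_z.$$
It has degree at most one, so it is a unit or irreducible. If $A_1$ and $A_2$ were associates they would be translates, since both have mass one. So they are coprime.

The identity $A_1*F_2=A_2*F_1$ holds separately on each coset of $\Lambda$. Thus $A_1$ divides the restriction of $F_1$ to each coset. Summing over cosets gives $E_1=B_1*H$. Finally, $B_1*E_k=B_k*B_1*H$, and we cancel $B_1$. ∎

**Lemma 2.** *Suppose that $Z\not\perp Y$ and $\Gamma$ is connected. Let $B'_k$ be built from a triple $(\pi',\mu',g')$, and suppose that*
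$$B_k*B'_l=B_l*B'_k\quad\text{for all }k,l.\tag{5}$$

*(i) If the triple has at most $K_z$ attribute values, then it has exactly $K_z$, all of them occur, $g'$ is affinely independent, and $V'=V$.*

*(ii) If $g'$ is affinely independent, then there is a vector $t$ with $B'_k=B_k*\delta_t$ for all $k$.*

*Proof.* Connectivity gives a class $k$ with $|S_k|\ge2$. Dependence gives a class $l$ whose row of $\pi$ differs from row $k$. By (F3), a translation carrying $g(S_k)$ into $G$ is zero. Hence $B_k$ and $B_l$ are not translates, and Lemma 1 gives $B'_j=B_j*H$ for all $j$.

(i) By (F1), $\mathrm{conv\,supp}B'_j$ contains a translate of $g(S_j)$. So the differences of the occurring points $g'_z$ span a space that contains $g_z-g_w$ for every edge $zw$ of $\Gamma$. By connectivity that space contains $V$, whose dimension is $K_z-1$. All four claims follow.

(ii) Cancelling $H$ shows that $B'_k$ and $B'_l$ are not translates. Lemma 1 with the roles exchanged gives $B_j=B'_j*H'$. Thus $H*H'=\delta_0$. As $H$ has mass one, $H=\delta_t$. ∎

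Every explanation satisfies (5). Indeed,
$$B_k*B'_l*\nu=B'_k*B'_l*\nu'=B_l*B'_k*\nu,$$
and (F2) removes $\nu$.

### A.2 Reassembling the Attributes

A *placement* is an affinely independent set $G'$ together with vectors $t_k$ such that $g(S_k)+t_k\subset G'$ for all $k$. It is *trivial* if all $t_k$ are equal.

**Lemma 3.** *If the pattern is rigid, every placement is trivial. If it is not rigid and $K_y\ge2$, there is a nontrivial placement with $|G'|=K_z$.*

We use the following theorem of Whitney (1932). *Let $\Gamma$ be a 3-connected simple graph and $\Gamma'$ a graph without isolated vertices. Any bijection of their edge sets under which cycles correspond to cycles is induced by a graph isomorphism.* We also use the standard fact that any two edges of a 2-connected graph lie on a common cycle.

*Proof of the first claim.* We use induction on $K_z$, for all numbers of classes. By (F3), two classes that share two attributes have equal $t_k$. If $K_z\le3$, rigidity forces some class to contain all attributes, and the claim follows. Let $K_z\ge4$.

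For each edge $zw$ of $\Gamma$, a unique pair in $G'$ has difference $\pm(g_z-g_w)$. Call this pair the *image* of the edge. By (F3), the image map is injective, and an edge set is a cycle exactly when its image is.

**Step 1: $\Gamma$ is 2-connected.** Suppose $z$ and $w$ lie in different components of $\Gamma-v$. No class contains both, and no component of $\Gamma-\{z,v,w\}$ is adjacent to both. So $\{z,v,w\}$ is a hinge, which is excluded.

**Step 2: the 3-connected case.** Whitney's theorem gives an injection $\phi:[K_z]\to G'$ such that the image of each edge $zw$ is $\{\phi(z),\phi(w)\}$. Thus
$$\phi(z)-\phi(w)=\epsilon_{zw}(g_z-g_w),\qquad\epsilon_{zw}=\pm1.$$
Summing around a cycle and using affine independence shows that the signs on that cycle agree. Hence all signs equal one value $\epsilon$, and $\phi(z)=\epsilon g_z+t$ for some $t$.

For distinct $z,w\in S_k$, the image of $zw$ is also $\{g_z+t_k,g_w+t_k\}$. Adding its two points gives
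$$2t_k=(\epsilon-1)(g_z+g_w)+2t.$$
If $\epsilon=-1$, then $g_z+g_w$ is the same for all pairs in $S_k$, so $|S_k|=2$ for every $k$. Then $[K_z]$ is a hinge. Therefore $\epsilon=1$ and every $t_k$ equals $t$.

**Step 3: a separating pair also fits into $G'$.** If $\Gamma$ is not 3-connected, write $[K_z]=W_1\cup W_2$ with $W_1\cap W_2=\{u,v\}$ and $3\le|W_i|<K_z$, so that no edge joins $W_1\setminus\{u,v\}$ to $W_2\setminus\{u,v\}$. Each class lies in $W_1$ or in $W_2$. We claim that
$$\{g_u,g_v\}+t_0\subset G'\quad\text{for some }t_0.\tag{6}$$
This is clear if $uv$ is an edge, so suppose it is not.

We first show that the induced graph $\Gamma_i$ on $W_i$ is 2-connected. By Step 1, every component of $\Gamma-\{u,v\}$ is adjacent to both $u$ and $v$. Thus $\Gamma_i-u$ and $\Gamma_i-v$ are connected.

For any other $w\in W_i$, each component of $\Gamma_i-w$ contains $u$ or $v$, because $\Gamma-w$ is connected. Suppose $u$ and $v$ lie in different components, and let $U=\{u,v,w\}$. No class contains both $u$ and $v$. No component of $\Gamma-U$ inside $W_i$ is adjacent to both, and no component outside $W_i$ is adjacent to $w$. So $U$ is a hinge, a contradiction. Hence $\Gamma_i$ is 2-connected.

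Any two edges of the image of $\Gamma_i$ now lie on a common cycle. The image is therefore a connected graph, on some set $W'_i\subset G'$. The edge vectors of a connected graph generate all differences of its vertices. So the differences of $g(W_i)$ and those of $W'_i$ generate the same additive group $\Lambda_i$.

We compute $\Lambda_1\cap\Lambda_2$ in two ways. By affine independence of $G$, it is $\mathbb Z(g_u-g_v)$. By affine independence of $G'$, it is generated by the differences of $W'_1\cap W'_2$. This set therefore has exactly two points, and their difference is $\pm(g_u-g_v)$. This proves (6).

**Step 4: induction.** Form a pattern on $W_1$ from the classes contained in $W_1$ and one extra class $\{u,v\}$. Its graph is $\Gamma_1+uv$. We show that any hinge $U$ of this pattern is a hinge of the original one.

The classes in $W_2$ meet $U$ only within $\{u,v\}$, so the first hinge condition holds. For the second, let $D$ be a component of $\Gamma-U$. If $D$ misses $W_1$, its neighbours in $U$ lie in $\{u,v\}$. Otherwise $D\cap W_1$ lies in one component $D_1$ of $(\Gamma_1+uv)-U$, because a detour through $W_2$ can be replaced by the edge $uv$.

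Every neighbour of $D$ in $U$ is then a neighbour of $D_1$. This is clear unless it is adjacent only to $D\setminus W_1$. In that case it is one of $u,v$, the connected set $D$ must contain the other, and the edge $uv$ joins them. Thus $D$ has at most two neighbours in $U$.

So the smaller pattern is rigid, and the same holds on $W_2$. Give the extra class the shift $t_0$ from (6). Induction on both sides gives $t_k=t_0$ for all $k$. ∎

*Proof of the second claim.* If $S_k=\{z\}$, take $G'=G$, $t_k=g_w-g_z$ for some $w\ne z$, and all other shifts zero.

Otherwise let $U$ be a hinge. For each component $D$ of $\Gamma-U$, choose a two-element set $e_D\subset U$ containing its neighbours. A class meets at most one component. If $S_k$ meets $D$, put $e_k=e_D$. If $S_k\subset U$, put $e_k=S_k$. In both cases $S_k\cap U\subset e_k$.

For a pair $e=\{u,v\}$ let $t(e)=-g_u-g_v$, and define
$$
g'_u=-g_u\quad(u\in U),\qquad g'_z=g_z+t(e_D)\quad(z\in D),\qquad t_k=t(e_k).
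$$
Translation by $t(\{u,v\})$ sends $g_u$ to $g'_v$ and $g_v$ to $g'_u$. Hence $g(S_k)+t_k\subset G'=\{g'_z\}$.

To check affine independence, suppose that $\sum\alpha_zg'_z=0$ and $\sum\alpha_z=0$. Each $g'_z$ is a combination of points of $G$ with coefficient sum $-1$. We thus obtain an affine relation on $G$, whose coefficients must vanish. Those outside $U$ give $\alpha_z=0$ for $z\notin U$. Those in $U$ then give $\alpha_u=0$.

Finally, the pairs $e_k$ cover $U$, so they are not all equal. Distinct pairs have distinct sums, so the placement is nontrivial. ∎

### A.3 Proofs of the Main Statements

*Proof of Proposition 1.* If $Z\perp Y$, take $g_Z+\xi$ as the noise. This explanation has one attribute value, so every CSV is zero. In the true explanation $P_{11}\ne P_{12}$, so a suitable indicator loss has positive CSV.

Otherwise $K_y\ge2$. Take the nontrivial placement of Lemma 3 and discard the points of $G'$ that no class uses. Put $\mu'_k=\mu_k-t_k$, and in class $k$ give the point $g_z+t_k$ the weight $\pi_{kz}$. Then $B'_k=B_k$, so this is an explanation with noise $\nu$.

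The sets $\mu_k+G$ and $\mu'_k+G'$ always intersect. They differ for some $k$, since otherwise $G'=G+t_k$ for all $k$ and the placement would be trivial. Fix such a $k$ and a point $x_*$ lying in exactly one of the two sets.

By (F2), distinct translates of $\nu$ are linearly independent. So there is a bounded measurable $h$ for which $\mathbb Eh(x+\xi)$ equals $1$ at $x=x_*$ and $0$ at all other points of the two sets. Rescale $h$ affinely into $[0,M]$. Use it as the loss on class $k$, with zero loss on the other classes. CSV is positive in the explanation containing $x_*$ and zero in the other. ∎

*Proof of Theorem 1.* Clearly (b) implies (c), and Proposition 1 shows that (c) implies (a).

Assume (a). The graph $\Gamma$ is connected, by the base case and Step 1 of Lemma 3. For any explanation, Lemma 2(ii) gives $B'_k=B_k*\delta_t$, and (F2) gives $\nu=\delta_t*\nu'$. The vectors $t_k=\mu_k+t-\mu'_k$ form a placement in $G'=\{g'_z\}$. By Lemma 3 they all equal some $t_*$.

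Every attribute occurs in both explanations, so $G'=G+t_*$. After relabelling,
$$\pi'=\pi,\qquad g'_z=g_z+t_*,\qquad\mu'_k=\mu_k+t-t_*.\tag{7}$$
Hence $P'_{kz}=P_{kz}$ for all $k,z$. ∎

*Proof of Theorem 2.* Sufficiency is Lemma 2(i). If $Z\perp Y$, absorbing $g_Z$ into the noise gives $V'=\{0\}$.

If $\Gamma$ is disconnected, choose a component $D$ and attributes $z\in D$, $w\notin D$. Add $g_w-g_z$ to all attribute vectors in $D$, and subtract it from $\mu_k$ for the classes in $D$. This merges $z$ with $w$ and preserves the law of $(X,Y)$. The remaining $K_z-1$ points are affinely independent by (F3), since their differences from $g_w$ are the edge vectors of a forest on $G$. Thus $\dim V'=K_z-2$. ∎

*Proof of Remark 1.* The proof of Theorem 1 uses Lemma 2(ii) but not Lemma 2(i), so it needs no bound on the number of attributes in an explanation. It uses affine independence only for rational relations, which gives the second relaxation.

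With class-dependent Gaussian factors, cross-multiplication gives
$$e^{-\mathsf q(\omega)}\varphi_{B_k*B'_l}(\omega)=\varphi_{B_l*B'_k}(\omega)$$
for a real quadratic form $\mathsf q$. This holds near $0$, and hence everywhere by analyticity. Along any line through $0$, Dirichlet's simultaneous approximation theorem gives points tending to infinity at which both transforms tend to $1$. So $\mathsf q=0$, and (5) holds. The remaining arguments apply with each class's noise law in place of $\nu$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 3(i)

We condition on the labels and assume that class $k$ has at least $np_k/2$ samples for every $k$. The complementary event has exponentially small probability, and all errors are bounded. Constants below do not depend on $n$ or on $\nu\in\mathfrak N$.

**Step 1: the contrast.** Let $D$ be (2) with the true characteristic functions $\varphi_k=b_k(\vartheta)\varphi_\nu$. Since $|b_k|\le1$,
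$$\sup_{\mathcal T}|D_n-D|\le\Delta_n:=C\sum_k\|\hat\varphi_k-\varphi_k\|_{L^2(\|\omega\|\le1)}.$$
Each $\hat\varphi_k(\omega)$ is an average of variables of modulus one, so $\mathbb E\Delta_n\le Cn^{-1/2}$. As $D(\vartheta)=0$, we have $D(\hat\vartheta)\le2\Delta_n$.

By tightness there is $r\in(0,1]$ such that $|\varphi_\nu|\ge1/2$ on $\{\|\omega\|\le r\}$ for all $\nu\in\mathfrak N$. Thus $D\ge\|F\|/2$, where
$$F(\vartheta')=\big(b_k(\vartheta)b_l(\vartheta')-b_l(\vartheta)b_k(\vartheta')\big)_{k<l}$$
takes values in $L^2$ of this ball. The map $F$ is smooth and does not depend on $\nu$.

If $F(\vartheta')=0$, then (5) holds by analyticity. Lemmas 2 and 3 give (7), and the normalization forces $t=t_*=0$. So the zeros of $F$ in $\mathcal T$ are exactly the relabellings of $\vartheta$.

**Step 2: the differential is injective.** Suppose that $dF(\vartheta)$ annihilates a direction $(\dot\pi,\dot\mu,\dot g)$ with $\sum_z\dot\pi_{kz}=0$, $\dot\mu_1=0$ and $\sum_z\dot g_z=0$. Define
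$$
E^0_k=\sum_z\dot\pi_{kz}\delta_{\mu_k+g_z},\qquad E^j_k=\sum_z\pi_{kz}(\dot\mu_k+\dot g_z)_j\,\delta_{\mu_k+g_z}\quad(1\le j\le d).
$$
The derivative of $b_k$ is $\varphi_{E^0_k}+i\sum_j\omega_j\varphi_{E^j_k}$. The functions $e^{i\langle\omega,x\rangle}$ and $\omega_je^{i\langle\omega,x\rangle}$ are linearly independent on a ball. Hence $B_k*E^j_l=B_l*E^j_k$ for every $j\ge0$, and Lemma 1 gives $E^j_k=B_k*H^j$.

Let $t$ be an atom of $H^j$. By (F1), $g_z+t\in\mathrm{conv}\,G$ for each $z\in S_k$. Write $t=\sum_w\alpha_wg_w$ with $\sum_w\alpha_w=0$. Then $\alpha_w\ge0$ for all $w\ne z$. Using two different $z\in S_k$ shows that all $\alpha_w\ge0$, so $t=0$. Thus $H^j=h_j\delta_0$.

Since $E^0_k$ has mass zero, $h_0=0$ and $\dot\pi=0$. Also $\dot\mu_k+\dot g_z=(h_1,\dots,h_d)$ whenever $z\in S_k$. Connectivity makes $\dot g_z$ constant, and hence zero. Then $\dot\mu_k=\dot\mu_1=0$.

Taylor's theorem near the finitely many zeros, and compactness away from them, show that $\|F(\vartheta')\|$ is at least a positive constant times the distance from $\vartheta'$ to the zero set. After the best relabelling, which does not change $\widehat{\mathrm{CSV}}$ or $\hat R_{ood}$,
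$$\mathbb E\|\hat\vartheta-\vartheta\|\le Cn^{-1/2}.\tag{8}$$

**Step 3: the group losses.** Let $\psi_l(\zeta;\pi)$ be the left side of (3). It is jointly smooth on the torus times a compact neighbourhood of $\pi$. So the coefficients $c_{lm}$ and their gradients in $\pi$ decay faster than any power of $\|m\|$, uniformly on that neighbourhood. They are real because $\psi_l(\bar\zeta)=\overline{\psi_l(\zeta)}$.

We have $\sum_l\psi_l(\zeta)(\pi\zeta)_l=1$. Take $\zeta_z=e^{i\langle\omega,g_z\rangle}$ and multiply by $\varphi_\nu(\omega)$. Uniqueness of Fourier transforms gives
$$\nu=\sum_{l,m}c_{lm}(\pi)\,\delta_{m\cdot g-\mu_l}*P_{X\mid Y=l},$$
which proves (4).

Consider the empirical version of (4) as a function of $\vartheta'$. By Assumption 2 and the decay of the coefficients, it is Lipschitz on a fixed neighbourhood of $\vartheta$, uniformly in the data and in $\theta$. Outside that neighbourhood, clipping bounds the change by $M\le C\|\vartheta'-\vartheta\|$. By (8), substituting $\hat\vartheta$ therefore costs at most $Cn^{-1/2}$ in expectation.

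At $\vartheta'=\vartheta$, the expression is a sum over $l$ of empirical means of functions that are uniformly bounded and Lipschitz in $\theta$. Since $\Theta$ is bounded in $\mathbb R^q$, Dudley's inequality (Vershynin, 2018, Chapter 8) bounds the expected uniform error by $Cn^{-1/2}$.

Finally, both quantities in (1) are Lipschitz in the group losses and in $p$. The empirical class frequencies have expected error at most $n^{-1/2}$. ∎

### B.2 Proof of Theorem 3(ii)

Let $\pi\zeta=0$ with all $|\zeta_z|=1$. Affine independence gives a vector $\omega$ with $e^{i\langle\omega,g_z-g_1\rangle}=\zeta_z/\zeta_1$ for all $z$. Then $\varphi_{B_k}(\omega)=0$ for every $k$, and in particular $\omega\ne0$.

Let $\gamma_n$ be the density of $\mathcal N(0,n^2I)$, and put $\eta_n=\max(10\epsilon_n/M,1/n)$. For all $n$ with $\eta_n\le1$, define the probability laws
$$
\nu_{n,j}=(1-\eta_n)B_1+\eta_n\gamma_n(x)\big(1+j\sin\langle\omega,x\rangle\big)dx,\qquad j=0,1.
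$$
They converge to $B_1$ in total variation, so they form a tight family.

Write $x_{kz}=\mu_k+g_z$. Since $\sum_z\pi_{kz}e^{-i\langle\omega,x_{kz}\rangle}=0$, the two laws of class $k$ differ by the density
$$
\eta_n\,\mathrm{Im}\sum_z\pi_{kz}\big[\gamma_n(x-x_{kz})-\gamma_n(x)\big]e^{i\langle\omega,x-x_{kz}\rangle}.
$$
Its $L^1$ norm is at most $C\eta_n/n$. So the two laws of the whole sample are at total variation distance at most $C\eta_n$, which tends to zero.

Take the loss $\mathcal L(f(x),k)=\frac M2\big(1+\sin\langle\omega,x-\mu_k-g_1\rangle\big)$. We have $\varphi_{\nu_{n,j}}(\omega)=ij\eta_n/2+o(\eta_n)$. Under $\nu_{n,j}$ this gives
$$\mathcal L_{kz}(f)=\frac M2+\frac{jM\eta_n}4\cos\langle\omega,g_z-g_1\rangle+o(\eta_n).$$
The cosine equals $1$ at $z=1$ and averages to $0$ under every row of $\pi$. Its range over $z$ is therefore at least $1$, and the two values of CSV differ by at least $(1/4-o(1))M\eta_n$.

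By Le Cam's two-point inequality, any estimator has expected error at least $(1/8-o(1))M\eta_n$ under one of the two laws. This is at least $\epsilon_n$ for large $n$. ∎

## C Proofs in Section 5

*Proof of Theorem 4.* **The population matrix.** Second and third central moments add over independent summands. The noise therefore cancels in $J$, and in this part we may take $\xi=0$. Then $\bar X\in V$, so $J$ vanishes on $V^\perp$.

Fix a unit vector $v\in V$ and put $e=\|Jv\|$. Define $\alpha_{jz}=\pi_{jz}\langle v,g_z-\bar g_j\rangle$, so that $\sum_z\alpha_{jz}=0$. Then
$$
x_j:=\Sigma_jv=\sum_z\alpha_{jz}g_z,\qquad T_jv=\sum_z\alpha_{jz}\langle a,g_z-\bar g_j\rangle(g_z-\bar g_j).
$$
Choose $k,l$ attaining $\rho$, and put $\tau=\bar g_k-\bar g_l$. The numbers $\|\tau\|$, $\rho$ and $s$ are all at most $1$.

Since $\|x_k-x_l\|\le e$, we have $\|\alpha_k-\alpha_l\|_1\le e/s$. So replacing $\alpha_l$ by $\alpha_k$ in the formula for $T_lv$ changes it by at most $e/s$. Substituting $g_z-\bar g_l=(g_z-\bar g_k)+\tau$, the modified expression equals
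$$T_kv+\rho x_k+\langle a,x_k\rangle\tau.$$
Together with $\|T_kv-T_lv\|\le e$, this gives
$$\|\rho x_k+\langle a,x_k\rangle\tau\|\le2e/s.\tag{9}$$
Taking the inner product with $a$ yields $|\langle a,x_k\rangle|\le e/(s\rho)$. Inserting this in (9) gives $\|x_k\|\le3e/(s\rho^2)$. For every class $j$,
$$\mathrm{Var}(\langle v,g_Z\rangle\mid Y=j)=\langle v,x_j\rangle\le\|x_k\|+e\le\frac{4e}{s\rho^2}.$$
Hence $e\ge\kappa:=\lambda s\rho^2/4$.

**The sampling error.** Within each class, $\bar X$ has sub-Gaussian norm bounded by a universal constant. Put $\Delta=\sqrt{(d+\beta)/n_0}\le1$, and first center at the true class means.

Sub-Gaussian and Bernstein bounds on a $1/4$-net of the sphere, of size at most $9^d$, control the first two moments (Vershynin, 2018, Chapters 2 and 4). With probability at least $1-\delta/3$, all class means and second-moment matrices have error at most $C\Delta$.

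With probability at least $1-\delta/3$, every sample satisfies $|\langle a,\bar X\rangle|\le C\sqrt\beta$. By Cauchy–Schwarz, truncating this factor at $C\sqrt\beta$ changes $T_k$ by at most $C/n$ in operator norm. After truncation, $\langle a,\bar X\rangle\langle v,\bar X\rangle^2$ has sub-exponential norm at most $C\sqrt\beta$ for each unit $v$. Bernstein's inequality on the same net bounds the error in every $T_k$ by $C\sqrt\beta\,\Delta$, except with probability $\delta/3$.

Recentering at the sample means changes these matrices by at most $C\Delta$, because the empirical second moments are bounded. Stacking fewer than $K_y^2$ blocks gives
$$\|\hat J-J\|\le CK_y\sqrt\beta\,\Delta.$$

**The projection.** The matrix $J$ has rank $K_z-1$, so Weyl's inequality gives $\|\hat J\hat\Pi\|\le\|\hat J-J\|$. Therefore
$$\kappa\|\Pi_V\hat\Pi\|\le\|J\hat\Pi\|\le2\|\hat J-J\|.$$
The projections $\hat\Pi$ and $\Pi_{V^\perp}$ have equal rank, so $\|\hat\Pi-\Pi_{V^\perp}\|=\|\Pi_V\hat\Pi\|\le\varepsilon$. In particular $\|\hat\Pi(g_z-g_w)\|\le\varepsilon$.

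Couple $P_{kz}$ and $P_{kw}$ through the same $\xi$. This gives $|\mathcal L_{kz}(h\circ\hat\Pi)-\mathcal L_{kw}(h\circ\hat\Pi)|\le L_0\varepsilon$ for all $k,z,w$, and the bound on CSV follows from (1). ∎
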